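# The Price of a Low-Dimensional Statistic in Sequential Multi-class Diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2022) showed that, under exponential tilting, optimal diagnosis among $n$ classes needs only a running sum of $r$ features, where $r$ is the rank of the tilting matrix, and proposed keeping $k<r$ features when $r$ is large. We determine how well any such reduction can perform under zero-one costs. The features may be nonlinear, provided they are grid-valued or have a density component, and the stopping regions for their sum are arbitrary. For fixed features and an infinite horizon, we find the exact limit, as the delay cost vanishes, of the ratio of the best attainable cost to the optimal cost. Over general tilting models, this ratio is unbounded even with the best $r-1$ features. Over normal models with a common covariance, the worst-case ratio for the best $k<n-1$ features lies between $1/11$ and $9$ times $n^{1+2/k}/k$. The upper bound extends to every delay cost with an extra factor $O(\log n)$. Wang's approximate policy, which also consults the exact belief, obeys a worst-case lower bound of the same order for every projection. When $k=o(n)$, its error rate can tend to one over eight periods while the optimal cost tends to zero.

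## 1. Introduction

A decision maker who must identify one of many classes from noisy data can seldom plan over the whole posterior distribution. It is easier to condense each observation into a few numbers, add them up, and stop when the total enters a marked region of a chart. Two settings illustrate the idea:

- **Patient follow-up.** Each visit produces many measurements, which are merged into a score. The average score determines when the patient is assigned to a subtype.
- **Condition monitoring.** Several sensor streams are merged into a health index. The accumulated index determines when a machine is stopped and which repair is ordered.

Wang (2022) gave this practice a foundation. When the classes are related by exponential tilting, a sum of $r$ features reconstructs the belief exactly. When $r$ is too large for dynamic programming, Wang keeps $k<r$ features, chosen by singular value decomposition. That paper closes by calling for better projections, and by asking how the loss depends on the Frobenius error or on some other measure. We identify the measure that governs the loss for small delay costs, and we determine how much the best projection can achieve.

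### Relevant Literature

Without a restriction on the statistic, the first-order theory is classical. The time needed under each class is determined by its Kullback–Leibler divergence from the nearest alternative (Wald 1945, Lorden 1977, Baum and Veeravalli 1994).

The closest work on restricted features concerns the *mismatched divergence* (Abbe et al. 2007, Unnikrishnan et al. 2011), developed for tests with a fixed sample size. Huang and Meyn (2010) show that features preserve all pairwise divergences exactly when the classes lie in the exponential family that the features generate. They also give a locally convergent method for selecting features against one null hypothesis. Boroumand and Guillén i Fàbregas (2021) analyze the binary sequential probability ratio test with misspecified densities. We need a converse for all stopping regions, and a worst-case bound for the best features when every pair of classes must be separated. To our knowledge, neither was available.

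A second stream is geometric. Huang et al. (2019) show that, for nearby distributions on a finite alphabet, choosing features amounts to choosing a Euclidean projection. Our Lemma EC.5 adapts this idea to normal classes, uniformly over unbounded features. Pan et al. (2020) give achievable error exponents for linearly compressed Gaussian data with a fixed sample size. Packing arguments and random projections are standard tools for low-dimensional embeddings (Matoušek 1990, Dasgupta and Gupta 2003). Applied to all pairs of classes at once, random projection gives a cost ratio of order $n^{1+4/k}/k$. To reach the correct exponent for $k\le2$, we use the complex plank theorem (Ball 2001) and the recent strong polarization inequality (Martínez and Ortega-Moreno 2026).

### Scope and Contributions

All results assume zero-one costs. Theorems 1–3 concern an infinite horizon and a vanishing delay cost, with regular features held fixed.

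Theorem 1 gives the exact limiting cost ratio of a statistic, which we call its *price*. Theorem 2 shows that Wang's dimension $r$ cannot in general be lowered at a bounded price. Theorem 3, our main result, shows that the worst-case price of dimension $k$ is of order $n^{1+2/k}/k$ for normal classes with a common covariance. Thus a scalar index costs a factor of order $n^3$, and a planar chart a factor of order $n^2$.

Two further results, both for normal classes, go beyond this regime. Proposition 1 gives an upper bound at every delay cost. Theorem 4 gives finite-horizon lower bounds for Wang's approximate policy.

## 2. Diagnosis with a Restricted Statistic

There are $n=N+1\ge3$ classes $0,\dots,N$, with prior probabilities $\theta_i>0$. Given class $i$, the observations $Y_1,Y_2,\dots$ are independent with density $f_i$. The densities, discrete or continuous, are distinct and positive on a common Borel subset $\mathcal Y$ of a Euclidean space. We assume $D_{ij}=D(f_i\|f_j)<\infty$ and set $D_i=\min_{j\ne i}D_{ij}$.

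A policy consists of a stopping time $\tau\le T$ and a diagnosis $d$. Its cost is
$$J=\sum_i\theta_i\{c\,\mathbb E_i\tau+\Pr\nolimits_i(d\ne i)\}.$$
Let $J^*$ be the minimum cost. Except in §5, $T=\infty$. Throughout, we write
$$\ell=\log(1/c),\qquad \Gamma=n^{1+2/k}/k .$$

Every such model has the exponential tilting form $f_i=f_0\exp\{\beta_{i0}+\beta_i^{\mathsf T}h\}$. Its *intrinsic dimension* $r\le N$ is the dimension of the span of the functions $\log(f_i/f_0)$ modulo constants. When the components of $h$ are linearly independent modulo constants, $r$ is the rank of Wang's matrix $\mathbb B=(\beta_1,\dots,\beta_N)^{\mathsf T}$.

**Definition 1.** For measurable $\phi:\mathcal Y\to\mathbb R^k$, let $S_t=\sum_{m\le t}\phi(Y_m)$. A *$\phi$-policy* is given by disjoint Borel sets $\Omega_{0t},\dots,\Omega_{Nt}\subset\mathbb R^k$ for each $t\ge0$. It stops the first time that $S_t$ lies in some $\Omega_{jt}$, and then diagnoses $j$. The infimum of the costs of $\phi$-policies is $J^\phi$.

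Wang's reconstruction theorem gives $J^\phi=J^*$ for a suitable $\phi$ with $k=r$. A lower bound for $k<r$ requires some condition on $\phi$. For example, if $\mathcal Y$ is finite and a scalar $\phi$ takes rationally independent values, then the infinitely many digits of $S_t$ encode every outcome count.

**Definition 2.** The map $\phi$ is *regular* if it takes values in a grid $\varepsilon\mathbb Z^k$, or if the law of some $S_t$ has a nonzero absolutely continuous component.

Every feature stored in fixed-point arithmetic is regular. We impose no smoothness or moment condition.

## 3. The Price of a Statistic

Let $G$ be the linear span of $1,\phi_1,\dots,\phi_k$. The mismatched divergences are
$$\hat D_{ij}=\sup_{g\in G\cap L^1(f_i)}\{\mathbb E_ig-\log\mathbb E_je^{g}\},\qquad \hat D_i=\min_{j\ne i}\hat D_{ij}.$$
They satisfy $0\le\hat D_{ij}\le D_{ij}$. All proofs appear in the Appendix.

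**Theorem 1.** *For every fixed regular $\phi$, with the convention $1/0=\infty$,*
$$\lim_{c\to0}\frac{J^\phi}{J^*}=\rho(\phi):=\frac{\sum_i\theta_i/\hat D_i}{\sum_i\theta_i/D_i}.$$

The difference $D_{ij}-\hat D_{ij}$ is the divergence from $f_i$ to the nearest tilt of $f_j$ along $\phi$ (Unnikrishnan et al. 2011, Proposition II.5). By Theorem 1, these pairwise residuals are the approximation errors that determine the loss.

The lower bound does not follow from the distribution of $S_t$ at a single time. A policy that has not yet stopped knows that the whole path avoided its earlier stopping regions, so intricate regions could serve as memory. The proof rules out any first-order gain from such memory. It couples two observation sequences whose sums meet periodically, and splices them when the policy first stops on either one.

**Example 1.** Take three bivariate normal classes with identity covariance, a uniform prior, and means $(0,0)$, $(1,\varepsilon)$ and $(1,-\varepsilon)$, where $0<\varepsilon<1$. The singular values of $\mathbb B$ are $\sqrt2$ and $\sqrt2\varepsilon$. Rank-one truncation has Frobenius error $\sqrt2\varepsilon$ and keeps only $y_1$. It merges two classes, so its price is infinite.

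Now take $\phi(y)=\sqrt\varepsilon\,y_1+\sqrt{1-\varepsilon}\,y_2$. Then $\hat D_{12}=(1-\varepsilon)D_{12}$, where $D_{12}=2\varepsilon^2$, and the divergences involving class 0 are asymptotic to $\varepsilon/2$. The price of this feature tends to one as $\varepsilon\to0$.

Since truncation can be improved so much, we turn to the best features. Define
$$\rho_k=\inf\{\rho(\phi):\ \phi:\mathcal Y\to\mathbb R^k\text{ regular}\}.$$

## 4. Limits of Dimension Reduction

### 4.1. General Tilting Models

**Theorem 2.** *For every $N\ge2$ and $C<\infty$, there is a model with $N+1$ classes, $N+1$ outcomes, a uniform prior and intrinsic dimension $r=N$, such that $\rho_k>C$ for every $k<r$.*

Hence the tilting assumption alone supports no constant-factor guarantee below the intrinsic dimension.

### 4.2. Normal and Well-Conditioned Models

Take $h$ to be $r$-dimensional, put $\beta_0=0$, and let $\psi(\beta)=\log\mathbb E_0e^{\beta^{\mathsf T}h}$. We call a model *$K$-conditioned* if, after an invertible linear change of $h$, the function $\psi$ is finite near the ball $\|\beta\|\le3\max_i\|\beta_i\|$ and satisfies
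$$I\preceq\nabla^2\psi\preceq KI$$
on that ball. Normal classes with a common covariance are 1-conditioned. Any fixed tilting family with $\psi$ finite near zero is 2-conditioned once the tilts are small enough, that is, when the observations are sufficiently noisy.

**Theorem 3.** *Let $1\le k<N$.*

1. *Every $K$-conditioned model satisfies $\rho_k\le9K\,n^{1+2/k}/k$, for every prior. A linear projection of $h$, rounded if necessary, suffices.*
2. *There is a normal model with identity covariance and a uniform prior for which $\rho_k\ge n^{1+2/k}/(11k)$.*
3. *Let $3\le k<r_0$ and $16\log n\le r_0\le N$. Over common-covariance normal models with intrinsic dimension at most $r_0$, the supremum of $\rho_k$ is within absolute constant factors of $r_0n^{2/k}/k$.*

For instance, there are eight normal classes for which every regular scalar index has price above 46. Nonlinear features do not change the worst-case order.

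### 4.3. Sources of the Price

The hard model in part 2 places the means at the vertices of a small regular simplex. Two effects multiply:

1. A projection of rank $k$ retains a fraction of about $k/n$ of the squared distance between typical classes. This contributes $n/k$.
2. The $n$ projected means are crowded into $k$ dimensions, so each is closer to its nearest neighbor than to a typical class. This contributes $n^{2/k}$, which is bounded once $k\ge\log n$.

For $k\ge3$, a random projection matches this product. For $k\le2$, its expected price is infinite, and the projection must be adapted to the classes.

For normal classes, no delay cost is much worse than the limit.

**Proposition 1.** *For every common-covariance normal model, every prior, every $c>0$ and every $1\le k<N$, there is a linear $\phi$ with $k$ components such that $J^\phi\le C\,\Gamma\log n\cdot J^*$. Here $C$ is an absolute constant.*

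## 5. Comparison with Approximate Belief Reconstruction

Wang's policy $\pi_{abr}$ is not a $\phi$-policy, because it combines a low-dimensional value function with the exact belief. Consider normal classes with identity covariance, and let $P$ be an orthogonal projection of rank $k$. Wang selects $P$ by singular value decomposition, but we allow any choice.

In this setting, Wang's function $Q_t$ is the optimal cost-to-go of a decision maker who observes only $PY_1,PY_2,\dots$. Let $\pi_{it}$ be the exact posterior probabilities, and put
$$\epsilon_t=1-\max_i\pi_{it},\qquad \hat J^w_t=c+\mathbb E[Q_{t+1}\mid Y_1,\dots,Y_t].$$
The policy stops when $\epsilon_t<\hat J^w_t$ or $t=T$, with ties broken arbitrarily. It then selects the class with the largest exact posterior probability. Denote its cost by $J^{abr}$.

**Theorem 4.** *Let $f_i=\mathcal N(ae_i,I_n)$, where $e_0,\dots,e_N$ is the standard basis of $\mathbb R^n$. Let the prior be uniform and the horizon finite.*

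1. *Fix $1\le k<N$ and any $P$ of rank $k$. If $a=1/\ell$ and $T\ge4\ell^3$, then*
$$\liminf_{c\to0}\frac{J^{abr}}{J^*}\ge\frac{n^{1+2/k}}{275\,k}.$$
2. *Let $n\to\infty$, with $k=o(n)$, $a^2=\log n$ and $T\ge8$. There are delay costs $c_n$ for which $J^*\to0$, while the error probability of $\pi_{abr}$ tends to one uniformly over $P$ of rank $k$.*

In both cases, the policy values future observations as if it could see only their projections. It underrates them and stops too early.

## 6. Summary and Discussion

For small delay costs and regular features, the intrinsic dimension cannot in general be lowered at a bounded price. For normal classes with a common covariance it can, and the worst-case price is of order $n^{1+2/k}/k$. Theorem 1 also supplies a design criterion: choose features that minimize $\sum_i\theta_i/\hat D_i$. Evaluating it takes $n(n-1)$ concave maximizations in $k$ variables.

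These are worst-case bounds, and they do not contradict good performance on particular data. They also do not cover every use of the full belief. Threshold rules on the exact posterior, for example, are first-order optimal.

We have not determined the exact constant in Theorem 3, or whether the logarithm in Proposition 1 is necessary.

# Appendix

## EC.1. Proof of Theorem 1

We use three standard facts.

**(W)** Wald's inequality: for an event $A$ determined at the stopping time $\tau$,
$$D_{ij}\,\mathbb E_i\tau\ge\Pr\nolimits_i(A)\log\{1/\Pr\nolimits_j(A)\}-\log2.$$

**(V)** Ville's inequality: if $\mathbb E_je^g=1$, then under class $j$ the sums $\sum_{m\le t}g(Y_m)$ ever reach $x$ with probability at most $e^{-x}$.

**(L)** Let $\mu,\mu'$ be mutually absolutely continuous laws on $\mathbb R^k$ with bounded support and equal means. Suppose that they live on a grid, or that some convolution power is not singular. Then for each $\varepsilon>0$ there is $C$ such that
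$$\mu^{*m}(B)\le\varepsilon+C\,\mu'^{*m}(B)$$
for all Borel $B$ and all large $m$.

To obtain (L), use Chebyshev's inequality to restrict attention to a ball of radius $O(\sqrt m)$ about the common mean. On this ball, the two approximating normal densities have a bounded ratio. In the grid case, apply the local limit theorem on the lattice generated by differences of the common support points. In the other case, apply Prokhorov's theorem that the central limit theorem holds in total variation. For both theorems, see Bhattacharya and Ranga Rao (1976, §§19, 22).

Fix $i\ne j$ in the next three lemmas. The first is a form of the usual duality for information projections.

**Lemma EC.1.** *For any measurable $\phi$, the following hold.*

*(a) Some $g_{ij}\in G$ has $\mathbb E_je^{g_{ij}}=1$ and $\mathbb E_ig_{ij}=\hat D_{ij}$.*

*(b) If a density $q$ satisfies $\mathbb E_qg_{ij}=\mathbb E_ig_{ij}$, then $\hat D_{ij}\le D(q\|f_j)$.*

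*(c) Let $\kappa>\hat D_{ij}$. For all large $R$, there is a positive density $q$ with $D(q\|f_j)<\kappa$ that equals $f_i$ outside $E=\{\|\phi\|\le R\}$ and satisfies $\int_Egq=\int_Egf_i$ for all $g\in G$.*

*Proof.* Identify functions that agree almost everywhere. Put $\Lambda=\log(f_i/f_j)$ and $\chi(u)=e^u-1-u$, so that $\chi(u)\ge\max\{0,|u|-1\}$. On $G$, define
$$H_R(g)=\int_E\chi(g-\Lambda)f_i,\qquad H(g)=\int\chi(g-\Lambda)f_i.$$
If $g\in L^1(f_i)$, then $H(g)=D_{ij}-\mathbb E_ig+\mathbb E_je^g-1$. Otherwise $H(g)=\infty$. Optimizing the constant term of $g$ gives $\inf H=D_{ij}-\hat D_{ij}$.

For large $R$, restriction to $E$ is injective on the finite-dimensional space $G$. Then $H_R$ is smooth and coercive, and it has a minimizer $g_R$. Moreover $H_R\uparrow H$. The sets $\{H_R\le\lim_{R'}\min H_{R'}\}$ are nonempty, compact and nested, so they share a point. This point minimizes $H$, and $\min H_R\uparrow\min H$. Optimality of its constant term gives (a). Part (b) follows from Jensen's inequality in the form $\mathbb E_qg\le D(q\|f_j)+\log\mathbb E_je^g$.

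For (c), set $q=e^{g_R}f_j$ on $E$ and $q=f_i$ elsewhere. The first-order condition for $g_R$ is the required moment identity. In particular, $q$ integrates to one. The same identity gives
$$D(q\|f_j)=D_{ij}+\int_E(g_R-\Lambda)f_i=D_{ij}-H_R(g_R)\longrightarrow\hat D_{ij}.\qquad\square$$

**Lemma EC.2.** *Let $\phi$ be regular and $\kappa>\hat D_{ij}$. There are $L$, $A<\infty$ and a random pair $(U,U')$ of blocks of $L$ observations such that:*

- *$U$ has density $f_i^{\otimes L}$, and the two blocks have the same feature sum;*
- *the density $p$ of $U'$ satisfies $p\le(A+1)f_i^{\otimes L}$ and $D(p\|f_j^{\otimes L})<\kappa L$.*

*Proof.* Let $Z=f_i^{\otimes L}/f_j^{\otimes L}$, and let $z=\mathbb E_j[Z\mid S_L]$ be the likelihood ratio of the sum. We first show that $\mathbb E_i\log z<\kappa L$ for large $L$.

Take $q$ from Lemma EC.1(c), and choose $D(q\|f_j)<\kappa_0<\kappa_1<\kappa$. The event $B=\{z>e^{\kappa_1L}\}$ depends only on $S_L$, and $\Pr_j(B)\le e^{-\kappa_1L}$. By the law of large numbers,
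$$\Pr\nolimits_q(B)\le\Pr\nolimits_q\Big(\sum_{m\le L}\log\frac q{f_j}(Y_m)>\kappa_0L\Big)+e^{(\kappa_0-\kappa_1)L}\to0.$$

Let $\mu,\mu'$ be the laws of $\phi(Y)$ given $Y\in E$, under $f_i$ and $q$ respectively. They satisfy the hypotheses of (L) if $R$ is large. For the nonsingular case, note that a total-variation limit of singular laws is singular.

Condition on the positions and values of the observations outside $E$. These have the same law under $f_i$ and $q$. The number of remaining observations tends to infinity in probability. Thus (L) gives $\Pr_i(B)\le\varepsilon+C\Pr_q(B)+o(1)$ for every $\varepsilon$, and hence $\Pr_i(B)\to0$.

By the conditional Jensen inequality, $\mathbb E_i[\log z;B]\le\mathbb E_i[\log Z;B]$. The right side is $o(L)$, because $L^{-1}\log Z$ is uniformly integrable under class $i$. Therefore $\mathbb E_i\log z\le\kappa_1L+o(L)$. Fix $L$ for which this is below $\kappa L$.

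Draw $U$ from $f_i^{\otimes L}$. Draw $V$ from $f_j^{\otimes L}$ conditioned on having the same feature sum as $U$. Set $U'=V$ if $z(V)\le AZ(V)$, and $U'=U$ otherwise. Then
$$p/f_j^{\otimes L}=z\,\mathbf 1\{z\le AZ\}+Z\Pr\nolimits_j(z>AZ\mid S_L).$$
This ratio is at most $(A+1)Z$. It is also at most $z+Z$, and it tends to $z$ as $A\to\infty$. Both $z\log z$ and $Z\log Z$ are integrable under class $j$. By dominated convergence, $D(p\|f_j^{\otimes L})\to\mathbb E_i\log z<\kappa L$. $\square$

**Lemma EC.3.** *Let $\phi$ be regular and $\kappa>\hat D_{ij}$. As $\alpha\to0$, uniformly over $\phi$-policies whose error probabilities under $i$ and $j$ are at most $\alpha$,*
$$\Pr\nolimits_i\{\tau\le\kappa^{-1}\log(1/\alpha)\}\to0.$$

*Proof.* Take independent copies $(U_b,U'_b)$ of the pair in Lemma EC.2. Write $\zeta=p/f_j^{\otimes L}$, and choose $\kappa'<\kappa$ with $D(p\|f_j^{\otimes L})<\kappa'L$. Put $M=\lceil\log(1/\alpha)/(\kappa L)\rceil$. Let $\mathcal G$ be the event that
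$$\max\{\zeta(U'_m),Z(U_m)\}\prod_{b<m}\zeta(U'_b)\le e^{\kappa'LM}\quad\text{for all }m\le M.$$
The strong law and the integrability of $\log Z(U_1)$ give $\Pr(\mathcal G)\to1$.

Suppose that the policy stops by time $ML$ on $U_1,U_2,\dots$. Let $m\ge1$ be the least index such that it stops by time $mL$ on this sequence or on $U'_1,U'_2,\dots$. Let $W\in\{U_m,U'_m\}$ be the block of a sequence on which it does so. Consider
$$(U_1,\dots,U_{m-1},W)\qquad\text{and}\qquad(U'_1,\dots,U'_{m-1},W).$$
The policy reaches block $m$ on both sequences, and their feature sums agree from time $(m-1)L$ onward. It therefore stops on both with the same diagnosis. This diagnosis differs from $i$ or from $j$.

Now fix $m$ and one of the two choices of $W$. The first sequence has density at most $(A+1)f_i^{\otimes mL}$. It yields a diagnosis other than $i$ with probability at most $(A+1)\alpha$. On $\mathcal G$, the second has density at most $e^{\kappa'LM}f_j^{\otimes mL}$. The probability that $\mathcal G$ holds and this sequence yields a diagnosis other than $j$ is at most $e^{\kappa'LM}\alpha$. Summing over the $2M$ choices,
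$$\Pr\nolimits_i(\tau\le ML)\le\Pr(\mathcal G^c)+2M\alpha\,(A+1+e^{\kappa'LM})\to0.\qquad\square$$

*Proof of Theorem 1.* We show that $J^\phi/(c\ell)\to\sum_i\theta_i/\hat D_i$.

For the lower bound, it suffices to consider policies with cost at most $c\ell^2$. Their error probabilities are at most $\alpha=c\ell^2/\min_i\theta_i$, and $\log(1/\alpha)\sim\ell$. Lemma EC.3 gives $\mathbb E_i\tau\ge(1-o(1))\ell/\kappa$ for every $\kappa>\hat D_i$.

For the upper bound, assume that all $\hat D_i>0$. We use a matrix of one-sided tests, as in Lorden (1977). Diagnose $i$ as soon as $\sum_{m\le t}g_{ij}(Y_m)\ge\ell$ for all $j\ne i$. This is a $\phi$-policy, and by (V) its error probability is at most $Nc$.

Under class $i$, divide time into blocks of length $L$. Let $X_b$ be the minimum over $j\neq i$ of the sum of $g_{ij}$ in block $b$. The $L^1$ law of large numbers gives $\mathbb EX_1/L\to\hat D_i$ as $L\to\infty$. The policy has stopped once $\sum_bX_b\ge\ell$. For a random walk with positive finite mean, the expected passage time over $\ell$ is asymptotic to $\ell$ divided by the mean (Gut 2009, Chapter 3). Hence $\limsup\mathbb E_i\tau/\ell\le L/\mathbb EX_1$. Now let $L\to\infty$.

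The same upper bound with $g_{ij}=\log(f_i/f_j)$, together with (W), gives the classical limit $J^*/(c\ell)\to\sum_i\theta_i/D_i$. $\square$

## EC.2. Proof of Theorem 2

Let $\mathcal Y=\{0,\dots,N\}$. Put $f_j(j)=\varepsilon$, and $f_j(y)=p:=(1-\varepsilon)/N$ for $y\ne j$, where $\varepsilon<p$. The function $\log(f_j/f_0)$ is a nonzero multiple of $\mathbf 1_{\{0\}}-\mathbf 1_{\{j\}}$, so $r=N$. Every $D_{ij}$ equals $(p-\varepsilon)\log(p/\varepsilon)$.

If $k<N$, then $\dim G\le N$, so some nonzero $w\in\mathbb R^{N+1}$ is orthogonal to $G$. Its entries sum to zero. Scale $w$ so that its smallest entry is $w_j=-p$, and choose $i$ with $w_i>0$.

Then $q=f_i+w$ is a probability vector with $q(j)=0$, and it gives each member of $G$ the same mean as $f_i$ does. Lemma EC.1(b) yields $\hat D_i\le D(q\|f_j)\le\log(1/p)$. Therefore, for every $\phi$,
$$\rho(\phi)\ge\frac{(p-\varepsilon)\log(p/\varepsilon)}{n\log(1/p)}.$$
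This tends to infinity as $\varepsilon\to0$. $\square$

## EC.3. Proof of Theorem 3

### Upper bounds

**Lemma EC.4.** *Let $m_0,\dots,m_N\in\mathbb R^r$ be distinct, let $k<r\le N$, and let $w$ be a positive probability vector. For an orthogonal projection $P$, put*
$$\kappa_i=\max_{j\ne i}\frac{\|m_i-m_j\|^2}{\|P(m_i-m_j)\|^2}.$$
*Some $P$ of rank $k$ has $\sum_iw_i\kappa_i\le9\Gamma$. For $k\ge3$, the bound improves to $9rn^{2/k}/k$.*

*Proof.* Let $u_{ij}$ be the unit vector along $m_i-m_j$.

*Case $k=1$.* The strong polarization inequality states that for any $M$ real unit vectors $u_l$, some unit vector $v$ has $\sum_l\langle u_l,v\rangle^{-2}\le M^2$ (Martínez and Ortega-Moreno 2026; see also Ambrus 2026). Repeated vectors are allowed, by taking limits. List each $u_{ij}$ exactly $\lceil nw_i\rceil$ times, so that $M\le2n^2$. Projection onto $v$ then gives $n\sum_iw_i\kappa_i\le4n^4$.

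*Case $k=2$.* By Ball (2001), for any $M$ unit vectors $u_l\in\mathbb C^r$, some unit vector $z$ has $|\langle u_l,z\rangle|^2\ge1/M$ for all $l$. Apply this to the $u_{ij}$ with $i<j$. Let $P$ project onto a real plane containing the real and imaginary parts of $z$. Then $\|Pu_{ij}\|\ge|\langle u_{ij},z\rangle|$, so $\kappa_i\le n^2/2$.

*Case $k\ge3$.* For a uniformly random $P$, a unit vector $u$ and $x<1$, Dasgupta and Gupta (2003, Lemma 2.2) give $\Pr(\|Pu\|^2\le xk/r)\le(ex)^{k/2}$. Put $s_0=ern^{2/k}/k$. A union bound over $j$ gives $\Pr(\kappa_i>s)\le(s_0/s)^{k/2}$ for $s\ge s_0$. Integrating, we obtain $\mathbb E\kappa_i\le s_0k/(k-2)\le3s_0$. Average over $i$ and use $3e<9$. $\square$

*Proof of part 1 and of the upper bound in part 3.* Rounding $\phi$ to $\varepsilon\mathbb Z^k$ makes it regular and changes each $g_{ij}$ uniformly by $O(\varepsilon)$. It therefore lowers each $\hat D_{ij}$ by at most $O(\varepsilon)$, so we may ignore regularity. If $r\le k$, then $\phi=h$ has price one. Assume $r>k$.

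Put $m_i=\nabla\psi(\beta_i)=\mathbb E_ih$. Strong convexity of $\psi$ gives
$$D_{ij}\le\langle\beta_i-\beta_j,m_i-m_j\rangle-\tfrac12\|\beta_i-\beta_j\|^2\le\tfrac12\|m_i-m_j\|^2.$$
Let $\phi=Ph$, expressed in a basis of the range of $P$, and let $\lambda=P(m_i-m_j)/K$. Since $\|\lambda\|\le\|\beta_i-\beta_j\|$, the point $\beta_j+\lambda$ lies in the ball where the Hessian is bounded. Hence
$$\hat D_{ij}\ge\langle\lambda,m_i\rangle-\psi(\beta_j+\lambda)+\psi(\beta_j)\ge\langle\lambda,m_i-m_j\rangle-\tfrac K2\|\lambda\|^2=\frac{\|P(m_i-m_j)\|^2}{2K}.$$
It follows that $\hat D_i\ge D_i/(K\kappa_i)$. Apply Lemma EC.4 with $w_i$ proportional to $\theta_i/D_i$. $\square$

### Lower bounds

**Lemma EC.5.** *Fix distinct $v_0,\dots,v_N\in\mathbb R^p$ with $p\ge k$, and fix $\eta>0$. For all small $a>0$, the model $f_i=\mathcal N(av_i,I)$ has the following property. For every measurable $\phi:\mathbb R^p\to\mathbb R^k$, some orthogonal projection $P$ of rank $k$ satisfies*
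$$\hat D_{ij}\le\tfrac{a^2}2\{\|P(v_i-v_j)\|^2+\eta\}\qquad\text{for all }i\ne j.$$

*Proof.* Let $f_*$ be the standard normal density. Choose a centered ball $E$ with $\int_{E^c}\langle v_i-v_j,y\rangle^2f_*<\eta/2$ for all $i,j$.

Consider the vectors $\int_Eg(y)\,y\,f_*(y)\,dy$, where $g$ ranges over the members of $G$ that are integrable on $E$. Constants give the zero vector, so these vectors form a subspace of dimension at most $k$. Let $P$ project onto a $k$-dimensional subspace containing it.

Fix $i\ne j$, write $v=v_i-v_j$, and define
$$q(y)=f_i(y)-a\,\mathbf 1_E(y)\,\langle(I-P)v,y\rangle f_*(y).$$
For small $a$, uniformly in $P$, this is a density. The choice of $P$ gives $\mathbb E_qg_{ij}=\mathbb E_ig_{ij}$. By Lemma EC.1(b),
$$\hat D_{ij}\le D(q\|f_j)=\int\xi(q/f_j)f_j,\qquad\text{where }\xi(x)=x\log x-x+1.$$

On $E$, we have $q/f_j=1+a\langle Pv,y\rangle+O(a^2)$. The contribution of $E$ is therefore at most $a^2\|Pv\|^2/2+O(a^3)$. Outside $E$, we have $q=f_i$. Since $D_{ij}=a^2\|v\|^2/2$, the contribution of $E^c$ is
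$$D_{ij}-\int_E\xi(f_i/f_j)f_j=\frac{a^2}2\int_{E^c}\langle v,y\rangle^2f_*+O(a^3).$$
The implied constants depend only on $E$ and the $v_i$, and not on $\phi$. $\square$

**Lemma EC.6.** *Suppose that $z_0,\dots,z_N\in\mathbb R^k$ satisfy $n^{-1}\sum_i\|z_i\|^2\le ks^2$. With $\delta_i=\min_{j\ne i}\|z_i-z_j\|$,*
$$\frac1n\sum_i\delta_i^{-2}\ge\frac{2\,n^{2/k}}{5\pi e\,ks^2}.$$

*Proof.* We may assume that all $\delta_i>0$. The cubes with centers $z_i$ and sides $\delta_i/\sqrt k$ have disjoint interiors. Choose one cube uniformly, and let $X$ be uniform in it.

Bounding each $\delta_i^2$ by the average squared distance to the other points gives
$$\frac1n\sum_i\delta_i^2\le\frac{2n}{n-1}ks^2\le3ks^2.$$
Hence $\mathbb E\|X\|^2\le ks^2+3ks^2/12=5ks^2/4$. The normal law maximizes differential entropy for a given second moment, so
$$\log n+\frac k{2n}\sum_i\log\frac{\delta_i^2}k\le\frac k2\log\frac{5\pi es^2}2.$$
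The geometric mean of the $\delta_i^2$ is thus at most $(5\pi e/2)ks^2n^{-2/k}$. Apply the inequality of arithmetic and geometric means to their reciprocals. $\square$

*Proof of part 2 and of the lower bound in part 3.* Use the uniform prior. Suppose that $\|v_i-v_j\|\ge\Delta$ for $i\neq j$, and that $n^{-1}\sum_i\|Pv_i\|^2\le ks^2$ for every $P$ of rank $k$. Let $\delta_i(P)$ be the nearest-neighbor distances of the points $Pv_i$. For small $a$, Lemma EC.5 gives
$$\rho_k\ge\min_P\frac{\Delta^2}n\sum_i\frac1{\delta_i(P)^2+\eta}.$$
The functions being minimized are continuous on the compact set of projections, and they increase as $\eta\downarrow0$. Their minima therefore converge to the minimum of their limit. By Lemma EC.6, that minimum is at least
$$\frac{2\Delta^2n^{2/k}}{5\pi e\,ks^2}.\tag{1}$$

For part 2, take $v_i=e_i\in\mathbb R^n$. Then $\Delta^2=2$ and $s^2=1/n$, so (1) equals $4\Gamma/(5\pi e)>\Gamma/11$.

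For part 3, draw the $v_i$ independently and uniformly from $\{\pm1\}^{r_0}$. By Hoeffding's inequality, some pair differs in fewer than $r_0/4$ coordinates with probability at most $\binom n2e^{-r_0/8}<1/2$. The matrix with rows $v_i$ has operator norm at most $C\sqrt n$ with probability at least $1/2$, for an absolute constant $C$ (Vershynin 2018, Theorem 4.4.5). Some configuration therefore allows $\Delta^2=r_0$ and $s=C$ in (1). $\square$

## EC.4. Proof of Proposition 1

Transform the covariance to the identity. We may assume that $r>k$ and that the optimal policy takes at least one observation, so that $c<1$. For that policy, put $t_i=\mathbb E_i\tau\ge1$ and $\alpha_{ji}=\Pr_j(d=i)$.

Call class $i$ *good* if $\alpha_{ii}\ge1/2$, and let $R_i=\{j\ne i:\alpha_{ji}\le1/16\}$. For good $i$ and $j\in R_i$, (W) gives
$$D_{ij}t_i\ge\tfrac14\log(1/\alpha_{ji})\ge\log2.\tag{2}$$
Apply Lemma EC.4 to the means, within their affine span, with $w_i$ proportional to $\theta_it_i$. Let $\Lambda_{ij}(t)$ be the log-likelihood ratio of $PY_1,\dots,PY_t$. Under class $i$ it is normal with mean $t\hat D_{ij}$ and variance $2t\hat D_{ij}$, where $\hat D_{ij}\ge D_{ij}/\kappa_i$.

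Define a new policy as follows. Diagnose a good class $i$ as soon as $\Lambda_{ij}(t)\ge\log(1/\alpha_{ji})$ for all $j\in R_i$. If this has not happened by time $\lceil1/c\rceil$, stop with any diagnosis. Let $\tau'$ be the stopping time.

For good $i$ and $t\ge8\kappa_it_i$, each threshold is at most half the mean, by (2). The normal tail bound gives
$$\Pr\nolimits_i(\tau'>t)\le\sum_{j\in R_i}e^{-t\hat D_{ij}/16}\le N\,2^{-t/(16\kappa_it_i)}.$$
Thus $\mathbb E_i\tau'\le C'\kappa_it_i\log n$ for an absolute constant $C'$. The forced stop has probability at most $c\,\mathbb E_i\tau'$.

Under any class $j$, an unforced diagnosis $i\ne j$ has probability at most $16\alpha_{ji}$. This follows from (V) if $j\in R_i$, and is trivial otherwise. Finally, under a class $j$ that is not good, the entire cost is at most $3\le6(1-\alpha_{jj})$. The total cost is therefore at most
$$16\sum_j\theta_j(1-\alpha_{jj})+2C'c\log n\sum_i\theta_i\kappa_it_i\le(16+18C'\Gamma\log n)J^*.\qquad\square$$

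## EC.5. Proof of Theorem 4

Taking $t\le T$ observations and choosing the most likely class shows that
$$J^*\le ct+Ne^{-ta^2/4}.\tag{3}$$

**Part 1.** Put $u=c\ell^3$. By (3), $J^*\le(4+o(1))u$. Let $\gamma_{ij}=\|P(e_i-e_j)\|^2/2$ and $\gamma_i=\min_{j\ne i}\gamma_{ij}$. Lemma EC.6 gives $n^{-1}\sum_i1/\gamma_i\ge\Gamma/11$.

Fix a class $i$ with $\gamma_i<1/5$, a class $j$ attaining this minimum, and a number $\gamma\in(\gamma_i,1/5)$. Set $b=u/(5\gamma)$. Under class $i$, write $Y_m=ae_i+Z_m$. With probability tending to one,
$$a\Big\|\sum_{m\le t}Z_m\Big\|\le\ell^{2/3}\quad\text{and}\quad a\|Z_t\|\le\ell^{-1/2}\qquad\text{for all }t\le2\ell^3.$$
We work on this event. For these $t$, the log-odds of $i$ against any other class $l$ are $t/\ell^2+o(\ell)$ under the exact belief. They are $t\gamma_{il}/\ell^2+o(\ell)$ under the projected belief $\hat\pi$. Each step multiplies $\epsilon_t$ by $1+o(1)$.

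We claim that $\hat J^w_t>b$ for $\ell^3/2\le t\le2\ell^3$. At such times, both $\hat\pi_i$ and $\hat\pi_j$ are at least $e^{-2\ell/5-o(\ell)}$. With conditional probability $1-o(1)$, the next observation multiplies each by $1+o(1)$, and both remain above $\sqrt c$. There are then two cases:

- If $\gamma_i=0$, the projected data cannot separate $i$ from $j$. Hence $Q_{t+1}\ge\sqrt c\gg u$.
- If $\gamma_i>0$, then $\hat\pi_i\to1$. A continuation with cost at most $c^{3/4}$ has $\Pr_i(d=i)\to1$ and $\Pr_j(d=i)\le c^{1/4}$. By (W), its delay cost is at least $(1-o(1))u/(4\gamma_i)$. Since $c^{3/4}\gg u$, this is also a lower bound on $Q_{t+1}$.

This proves the claim.

Let $\sigma$ be the first time that $\epsilon_t\le b$. Since $\log(1/b)\sim\ell$, we have $\sigma\sim\ell^3$. By the claim, $\pi_{abr}$ stops no later than $\sigma$. Hence $\epsilon_\tau\ge(1-o(1))b$.

The overall error probability is $n^{-1}\sum_i\mathbb E_i\epsilon_\tau$. Letting $\gamma\downarrow\gamma_i$ for each class, we obtain
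$$R:=\liminf_{c\to0}\frac{J^{abr}}{J^*}\ge\frac1{20n}\sum_{i:\gamma_i<1/5}\frac1{\gamma_i}\ge\frac{\Gamma/11-5}{20}.$$
Since also $R\ge1$, it follows that $25R\ge\Gamma/11$.

**Part 2.** Put
$$\gamma=\sqrt{k/n},\qquad\eta=n^{-1/2}+2/\log n+3\gamma,\qquad c_n=\sqrt\eta.$$
Then $\eta\to0$, and (3) with $t=8$ gives $J^*\le8c_n+1/n\to0$.

Consider any policy that uses only the projected data, and let $\Pr_*$ refer to standard normal observations. Since $\sum_i\Pr_*(d=i)=1$ and $\sum_i\|Pe_i\|^2=k$, all but at most $\sqrt n+\gamma n$ classes satisfy
$$\Pr\nolimits_*(d=i)\le n^{-1/2}\quad\text{and}\quad\|Pe_i\|^2\le\gamma.$$
For these classes, (W) applied against $\Pr_*$ gives $\Pr_i(d=i)\le2/\log n+\gamma\,\mathbb E_i\tau$. The overall probability of a correct diagnosis is therefore at most $\eta+\gamma\,\mathbb E(\tau-2)$.

The quantity $1-\mathbb EQ_2$ is the maximum of that probability minus $c_n\mathbb E(\tau-2)$, over such policies with $\tau\ge2$. For large $n$ we have $c_n\ge\gamma$, so $\mathbb E(1-Q_2)\le\eta$. Also $Q_2\le1$.

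The policy $\pi_{abr}$ can wait at time 1 only if $\mathbb E[1-Q_2\mid Y_1]\ge c_n$. By Markov's inequality, this has probability at most $\sqrt\eta$. Otherwise its diagnosis rests on at most one observation. Any such diagnosis is correct with probability at most
$$\Pr\Big(\sqrt{\log n}+X_0\ge\max_{1\le l\le N}X_l\Big),$$
where the $X_l$ are independent standard normal variables. This tends to zero, because the maximum is $(1+o(1))\sqrt{2\log n}$ in probability. None of these bounds depends on $P$. $\square$
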